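\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}^{d-1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Log}{Log}

\title{The Resolution Limit of Multivariate Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Angular measure, heavy tails, linear factor model, minimax rates, number of clusters, super-resolution}

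\begin{document}

\begin{abstract}
We determine how accurately the directions of multivariate extremes can be learned in a linear factor model, and how close two clusters of extremes can be before no method can tell them apart. The factors have unknown distributions with tail index $\alpha>0$, and they may outnumber the coordinates. If up to $q$ directions are allowed to be arbitrarily close, the minimax rate for the support of the angular measure is $n^{-1/\min(\alpha,4q-2)}$. The clusters can be counted down to a separation of order $n^{-1/\min(\alpha,4q-4)}$, and no further. Once the directions are resolved, each has its own rate. It is $n^{-1/\alpha}$ for $\alpha\le2$. For $\alpha>2$ it is $n^{-1/2}$ times an explicit product of powers of the distances to the $\lceil(\alpha-2)/4\rceil$ nearest directions. This rate is optimal at every resolved configuration if $\alpha\le 6$ or the dimension is two. The lower bounds lose a logarithm at isolated values of $\alpha$. One estimator attains all the rates. It thresholds the cepstrum of the sample, which reduces the problem, without bias, to super-resolution with an adjustable bandwidth.
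\end{abstract}
\maketitle

\section{Introduction}

Floods, pollution episodes and market crashes seldom involve a single variable, and an analysis of such events usually starts by asking which patterns of joint extremes can occur. For heavy-tailed data these patterns form the support of the angular measure. Clustering the directions of the largest observations has become a standard way to look for them \citep{JW,ADS,DTB}.

The benchmark for these methods is the linear factor model $\bX=A\bZ$, with $p$ independent factors of tail index $\alpha$. Its angular measure sits on the directions $\bc_1,\dots,\bc_p$ of the columns of $A$. \citet[Theorem 4.1]{ADS} showed that an observation exceeding a level $u$ points within $O_P(1/u)$ of one of these directions. For bivariate data and $\alpha>1$ they deduced that spectral clustering is consistent, and in their experiments they read the number of clusters from a screeplot. Two basic questions remain. How accurately can the directions be learned, by any method? When does the sample determine how many there are?

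We answer both questions, allowing the directions to approach one another as the sample size $n$ grows. Let $\Delta_{j,1}\le\Delta_{j,2}\le\cdots$ be the distances from $\bc_j$ to the other directions, with $\Delta_{j,i}=1$ for $i\ge p$. As long as the directions can be resolved, $\bc_j$ is estimated with error of order
\begin{equation}\label{e:eps}
\eps_j=\begin{cases} n^{-1/\alpha}, & \alpha\le 2,\\[3pt]
n^{-1/2}\prod_{i\ge1}\Delta_{j,i}^{-e_i}, & \alpha>2,\end{cases}
\qquad e_i=\min\bigl\{2,\ (\alpha/2+1-2i)_+\bigr\}.
\end{equation}
Thus the tail index fixes a total exponent $\alpha/2-1$, which is charged to the nearest neighbors, two units at a time. The remaining neighbors cost nothing, however close they are. We give a matching lower bound at each configuration when $\alpha\le6$ or $d=2$. In all dimensions and for all $\alpha$, we also find the minimax rate without any separation condition, and the smallest separation at which the clusters can be counted. The lower bounds lose a logarithm at some even integer values of $\alpha$. The upper bounds need neither densities nor second-order tail conditions, and they cover the model with heavy-tailed noise that \citet{ADS} examined by simulation.

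The difficulty is that the exceedances of a level $u$ are blurred by the other factors and contaminated by simultaneous large values. Raising $u$ reduces both effects, but \eqref{e:eps} calls for levels at which neighboring clusters still overlap. We therefore apply the threshold to the inverse Fourier transform of the logarithm of the characteristic function, in which independent factors contribute additively. With a suitable window this gives a positive measure carried \emph{exactly} by the $\bc_j$. Its spherical harmonic coefficients up to degree of order $u$ can be estimated with error $(u^\alpha/n)^{1/2}$. The threshold then acts like the aperture of a microscope, trading resolution against noise.

The closest work on extremes is that of \citet{ZBMNW}, who give minimax Wasserstein rates for the whole angular measure over shrinking neighborhoods of a Pareto model. Their rates are slower than $n^{-1/2}$ and are governed by the size of the neighborhood. \citet{DTB} select the number of atoms consistently for a fixed angular measure, and \citet{BB} do so in high dimensions under a pure variable assumption. These papers do not determine how the optimal error depends on the geometry of the atoms.

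Several of our ingredients come from other areas. The rate $n^{-1/\alpha}$ is familiar from autoregressions with infinite variance \citep{DKL}. On formally setting $\alpha=\infty$, our exponents become those of finite mixtures \citep{HK,WY} and of super-resolution \citep{Do,BGY}, and we borrow interpolating polynomials and moment matching from that literature. Logarithms of characteristic functions are used in source separation \citep{Ye,GVX} and in decompounding \citep{BG}. What is new here is the exact reduction at every level $u$, the converse bound on the information in the sample, and the rates that follow from the two.

Section~\ref{s:back} fixes notation and Section~\ref{s:alg} describes the algorithm. Section~\ref{s:model} introduces the model and proves the reduction. Section~\ref{s:main} contains the upper and lower bounds, and Section~\ref{s:ill} works out examples. The proofs of four technical lemmas are collected in the appendix.

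\section{Background on angular measures}\label{s:back}

Let $d\ge2$. The angular measure of a regularly varying vector $\bX\in\bbR^d$ is the weak limit, as $u\to\infty$, of the law of $\bX/\|\bX\|$ given $\|\bX\|>u$. Suppose that $\bX=A\bZ$, with iid factors having asymptotically Pareto tails. The support of the angular measure is then $\{\bc_j\}$ for nonnegative factors and loadings, and $\{\pm\bc_j\}$ for symmetric factors. In both cases it is determined by the \emph{axes} $\bc_j$, by which we mean unit vectors up to sign. We use the metric
\[
\rho(a,b)=\bigl(1-\langle a,b\rangle^2\bigr)^{1/2}
\]
on axes, and write $\rho_H$ for the corresponding Hausdorff distance. A measure on axes is identified with an even measure on $\bbS$.

Let $\|\cdot\|_2$ refer to the uniform probability on $\bbS$. Let $\cV_L$ be the space of even polynomials of degree at most $2L$ restricted to $\bbS$, and $\cV_L^0$ its subspace of functions with mean zero. Each $f\in\cV_L$ extends to a homogeneous polynomial of degree $2L$. The space $\cV^0_L$ is the orthogonal sum of the spaces of spherical harmonics of degree $2\ell$, $1\le\ell\le L$. The $\ell$th space has dimension $O(\ell^{d-2})$, and the squares of the elements of an orthonormal basis sum to this dimension at every point \citep[Chapter 1]{DX}. For a signed measure or linear functional $\mu$ put
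\[
\|\mu\|_L=\sup\bigl\{|\mu(f)|:\ f\in\cV_L^0,\ \|f\|_2\le L^{-(d-1)/2}\bigr\}.
\]

The Hellinger distance is $H(P,Q)=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$. The total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is at most $\sqrt n\,H(P,Q)$.

Throughout, we fix $\alpha>0$, an integer $K\ge2$ that bounds the constants of the model, an error probability $\eta\in(0,1)$, and an even integer $J>\alpha+d+2K$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,\alpha,K,\eta$, and $n$ is assumed to exceed such a constant. In particular, no constant depends on the axes. We abbreviate $[x]=\min(1,x)$.

\section{Cepstral clustering}\label{s:alg}

\subsection{Constructing the windows}

We need test functions with two properties. They should factor into a radial and an angular part, as the usual threshold statistics do. Their Fourier transforms should also vanish outside a small ball $\{\|t\|\le\tau\}$, on which the characteristic function is close to one.

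Fix a smooth $\zeta:\bbR\to[0,1]$ that equals $1$ on $[1/6,5/6]$ and vanishes outside $[1/8,7/8]$. Put $b(y)=(\sin y/y)^2$ and
\[
B_L(z)=\sum_{i=0}^{8L}\zeta\Bigl(\frac{i}{8L}\Bigr)\binom{8L}{i}z^i(1-z)^{8L-i},\qquad h_L(y)=B_L(b(y)).
\]
The bandwidth $L$ is paired with the threshold $u_L=16L/\tau$. For $f\in\cV_L$ define
\begin{equation}\label{e:g}
g_{L,f}(x)=u_L^{\alpha}\,h_L(\|x\|/u_L)\,f(x/\|x\|).
\end{equation}

\begin{lemma}\label{l:window}
The following hold for all $L$ larger than a constant.
\begin{enumerate}
\item[(a)] We have $0\le h_L\le1$, $h_L\ge1/2$ on $[1,2]$, and
\[
|h_L^{(i)}(y)|\lesssim\min(|y|,1/|y|)^J,\qquad i=0,1,2.
\]
\item[(b)] The function $g_{L,f}$ is even, smooth and integrable, and it is $O(\|x\|^{2L})$ at the origin. Its Fourier transform is supported in $\{\|t\|\le\tau\}$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm}

Let $\bX_1,\dots,\bX_n$ be iid with characteristic function $\varphi$, and let $\varphi_n(t)=n^{-1}\sum_l e^{i\langle t,\bX_l\rangle}$. Write $\Log z$ for the principal logarithm when $|z-1|\le1/2$, and set $\Log z=0$ otherwise. Call a real function $g$ \emph{admissible} if it is even, continuous and integrable, and $\hat g(t)=\int e^{i\langle t,x\rangle}g(x)\,dx$ vanishes for $\|t\|>\tau$. For such $g$ put
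\[
T_n(g)=(2\pi)^{-d}\int\hat g\,\Log\varphi_n\,dt,\qquad T(g)=(2\pi)^{-d}\int\hat g\,\Log\varphi\,dt .
\]
The inverse transform of $\log\varphi$ is called the cepstrum in signal processing. Accordingly, we call
\[
\hat\Lambda_L(f)=T_n(g_{L,f}),\qquad f\in\cV_L^0,
\]
the empirical cepstral measure at bandwidth $L$.

The algorithm uses constants $\tau,L_0,\lambda$, which are fixed in Section~\ref{s:model}. Let $\cL$ consist of the numbers $2^iL_0\le n^{1/\alpha}$, $i\ge0$, and put
\[
\sigma_L=(L^\alpha/n)^{1/2},\qquad \lambda_L=\lambda\Bigl(1+\log_2\min\bigl\{L/L_0,\ n^{1/\alpha}/L\bigr\}\Bigr).
\]
A nonempty finite set $\cC'$ of axes is \emph{compatible} if for each $L\in\cL$ there is a measure $\Lambda'_L$ on $\cC'$, with all masses at least $1/(4K)$, such that
\begin{equation}\label{e:comp}
\|\hat\Lambda_L-\Lambda_L'\|_L<\lambda_L\sigma_L .
\end{equation}
The masses may change with $L$. For $0<\Delta\le1$ let $L(\Delta)$ be the smallest number $2^iL_0$, $i\ge 0$, that is at least $1/\Delta$. We proceed as follows.
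\begin{enumerate}
\item Compute $\hat\Lambda_L$ for $L\in\cL$.
\item Find a compatible set $\tilde\cC$ with the fewest elements. If there is none, return an arbitrary axis.
\item Mark the bandwidths in $\cL$ of the form $L(\Delta)$, where $\Delta=1$ or $\Delta$ is the distance between two elements of $\tilde\cC$.
\item Return a compatible set $\hat\cC$ of the same size as $\tilde\cC$ that satisfies \eqref{e:comp} with $\lambda$ in place of $\lambda_L$ at the marked bandwidths. If there is none, return $\hat\cC=\tilde\cC$.
\end{enumerate}
The last two steps serve only to remove a logarithm from the error. Since the inequalities are strict, the searches can be confined to a countable dense set of axes, which makes $\hat\cC$ measurable.

\section{Linear factor model and convergence of the cepstral measures}\label{s:model}

Let $\cP$ be the class of models
\begin{equation}\label{e:model}
\bX=\sum_{j=1}^pY_j\bc_j+\bN+\bS,\qquad 1\le p\le K,
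\end{equation}
in which the $\bc_j$ are unit vectors and $Y_1,\dots,Y_p,\bN,\bS$ are independent. The factors satisfy
\begin{equation}\label{e:tail}
\begin{aligned}
\bbP(|Y_j|>x)&\le Kx^{-\alpha} &&\text{for }x>0,\\
\bbP(x<|Y_j|\le2x)&\ge K^{-1}x^{-\alpha}&&\text{for }x\ge K.
\end{aligned}
\end{equation}
The noise $\bN$ is centered Gaussian with $\bbE\|\bN\|^2\le K$. The noise $\bS$ is spherically symmetric with $\bbP(\|\bS\|>x)\le Kx^{-\alpha}$. Either may be zero. The target is the set of axes $\cC=\{\bc_1,\dots,\bc_p\}$.

On absorbing the column norms of $A$ into the factors, we see that for large $K$ the class contains the factor model of \citet{ADS}. It also contains the noisy model of their Section 6.1. The factor laws need not be equal, symmetric or continuous.

We use two lemmas. The first is an elementary form of the Wiener--L\'evy theorem with control of the tails, in the spirit of \citet{CNW}. Call a signed measure $\mu$ \emph{$\alpha$-tailed} if its total variation is at most $C$ and $|\mu|(\|y\|>x)\le Cx^{-\alpha}$ for all $x>0$. Since $J>\alpha$, such a measure satisfies
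\begin{equation}\label{e:mom}
\int\bigl[\|y\|/u\bigr]^J\,|\mu|(dy)\lesssim u^{-\alpha}.
\end{equation}

\begin{lemma}\label{l:wiener}
There is a constant $\tau>0$ with the following property. Let $\phi$ be the characteristic function of $\bX$, $\bN$, $\bS$ or one of the $Y_j$. Then $|\phi-1|\le1/4$ on $\{\|t\|\le\tau\}$. For real coefficients $|a_i|\le1$, the function $\sum_{i\ge0}a_i(\phi-1)^i$ agrees on this ball with the Fourier transform of an $\alpha$-tailed measure.
\end{lemma}

We fix this $\tau$. The second lemma says that $T_n$ fluctuates no more than the empirical measure of a sample with tail index $\alpha$.

\begin{lemma}\label{l:var}
Let $Q=\lceil3+2d/\alpha\rceil$. For each model in $\cP$ there is a positive $\alpha$-tailed measure $M$ such that every admissible $g$ satisfies
\[
\bbE\bigl(T_n(g)-T(g)\bigr)^2\lesssim n^{-1}\int g^2\,dM+n^{-Q}\|g\|_{L^1(\bbR^d)}^2 .
\]
\end{lemma}

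We can now state the reduction. It has no bias term, even for bounded thresholds.

\begin{theorem}\label{t:reduce}
There is a constant $L_0$ with the following property. For each model in $\cP$ and each $L_0\le L\le n^{1/\alpha}$ there is a nonrandom measure
\[
\Lambda_L=\sum_{j=1}^p\kappa_{j,L}\,\delta_{\bc_j},\qquad \kappa_{j,L}\ge\frac1{4K},
\]
such that $T(g_{L,f})=\Lambda_L(f)$ for all $f\in\cV_L^0$, and
\[
\bbE\|\hat\Lambda_L-\Lambda_L\|_L^2\lesssim L^\alpha/n .
\]
\end{theorem}

\begin{proof}
Write $u=u_L$, $h=h_L$ and $g=g_{L,f}$. On $\{\|t\|\le\tau\}$ we have
\[
\Log\varphi(t)=\sum_j\Log\varphi_{Y_j}(\langle t,\bc_j\rangle)+\Log\varphi_{\bN}(t)+\Log\varphi_{\bS}(t),
\]
because both sides are continuous logarithms of $\varphi$ that vanish at $0$. The Gaussian term contributes to $T(g)$ a combination of second derivatives of $g$ at the origin, and these are zero. The last term is radial, so its contribution is unchanged when $g$ is averaged over rotations. That average is zero because $f\in\cV_L^0$.

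Let $P_j$ be the law of $Y_j$. Lemma~\ref{l:wiener}, applied to the power series of $(\log(1+z)-z)/z^2$, shows that $\Log\varphi_{Y_j}$ agrees on $[-\tau,\tau]$ with the Fourier transform of
\[
\nu_j=(P_j-\delta_0)+(P_j-\delta_0)^{*2}*\mu_j,
\]
where $\mu_j$ is $\alpha$-tailed. By Fourier inversion and \eqref{e:g}, the $j$th factor contributes
\[
\int g(y\bc_j)\,\nu_j(dy)=\kappa_{j,L}f(\bc_j),\qquad \kappa_{j,L}=u^\alpha\int h(y/u)\,\nu_j(dy).
\]

The first part of $\nu_j$ adds $u^\alpha\bbE h(Y_j/u)$ to $\kappa_{j,L}$. This is at least $1/(2K)$ by Lemma~\ref{l:window}(a) and \eqref{e:tail}. For the second part, let $y_1,y_2,y_3$ be real and $a_i=[|y_i|]$. Lemma~\ref{l:window}(a) gives
\begin{multline*}
|h(y_1+y_2+y_3)-h(y_1+y_3)-h(y_2+y_3)+h(y_3)|\\
\lesssim a_1a_2\max_ia_i^J\le a_1^Ja_2+a_1a_2^J+a_1a_3^J .
\end{multline*}
By \eqref{e:mom}, the second part therefore adds at most $C\,\bbE\min(1,|Y_j|/u)$ in absolute value. This is below $1/(4K)$ once $L\ge L_0$.

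Finally, sum the bound of Lemma~\ref{l:var} over an orthonormal basis of $\cV_L^0$. The basis has $O(L^{d-1})$ elements, whose squares sum to $O(L^{d-1})$ at every point. For each of them $\|g_{L,f}\|_{L^1}\lesssim u^{\alpha+d}$. Hence
\[
\bbE\|\hat\Lambda_L-\Lambda_L\|_L^2\lesssim \frac{u^{2\alpha}}{n}\int h(\|x\|/u)^2\,M(dx)+n^{-Q}u^{2\alpha+2d}\lesssim \frac{L^\alpha}n,
\]
by \eqref{e:mom} and $L\le n^{1/\alpha}$.
\end{proof}

We take $L_0$ to be an integer, at least $4(K+d)$. Let $\mathcal B_n$ be the event on which two conditions hold. First, $\|\hat\Lambda_L-\Lambda_L\|_L<\lambda_L\sigma_L$ for all $L\in\cL$. Second, the same holds with $\lambda$ in place of $\lambda_L$ whenever $L$ is within a factor $2$ of some $L(\Delta)$, where $\Delta=1$ or $\Delta$ is the distance between two elements of $\cC$.

There are at most $3(K^2+1)$ bandwidths of the second kind, and $\sum_L\lambda_L^{-2}\le4\lambda^{-2}$. By Markov's inequality we can thus fix $\lambda$ so that
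\[
\bbP(\mathcal B_n)\ge1-\eta\quad\text{for every model in }\cP .
\]
On $\mathcal B_n$ the true set $\cC$ is compatible, so $|\hat\cC|\le p$. Moreover, the measures attached to any compatible set satisfy
\begin{equation}\label{e:close}
\|\Lambda_L-\Lambda'_L\|_L\le2\lambda_L\sigma_L,\qquad L\in\cL.
\end{equation}

\section{Asymptotic analysis of the estimated directions}\label{s:main}

We first turn \eqref{e:close} into bounds on the axes. We then show that no other use of the sample does better.

\begin{lemma}\label{l:poly}
Let $\Lambda,\Lambda'$ be measures on nonempty sets $\cC,\cC'$ of at most $K$ axes each, with all masses at least $1/(4K)$. Let $a\in\cC\setminus\cC'$ and $L\ge L_0$. Then
\begin{align}
\prod_{b\in\cC'}[L\rho(a,b)]^2&\lesssim\|\Lambda-\Lambda'\|_L,\label{e:pa}\\
\prod_{b\in\cC'}[L\rho(a,b)]\prod_{b\in\cC\setminus\{a\}}[L\rho(a,b)]&\lesssim\|\Lambda-\Lambda'\|_L.\label{e:pb}
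\end{align}
If $m$ is the number of points of $\cC\cup\cC'$ within distance $1/(4K)$ of $a$, then also
\begin{equation}\label{e:pc}
\rho(a,\cC')^{m-1}\lesssim\|\Lambda-\Lambda'\|_{L_0}.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $F(x)=\prod_{b\in\cC\cup\cC'}\rho(b,x)^2$ belongs to $\cV_{L_0}$, takes values in $[0,1]$, and vanishes on $\cC\cup\cC'$. By Jensen's inequality its mean is at least a positive constant. Any $f\in\cV_L$ can therefore be centered by subtracting a multiple of $F$, at the cost of a constant factor in $\|f\|_2$. It follows that
\begin{equation}\label{e:dual}
|(\Lambda-\Lambda')(f)|\lesssim L^{(d-1)/2}\|f\|_2\,\|\Lambda-\Lambda'\|_L,\qquad f\in\cV_L.
\end{equation}

For $b\ne a$ let $v_b$ be the normalized projection of $a$ onto $b^\perp$, and put
\[
\ell_b(x)=\min\{L,1/\rho(a,b)\}\,\langle v_b,x\rangle\langle a,x\rangle .
\]
Then $\ell_b(b)=0$, $\ell_b(a)=[L\rho(a,b)]$, and $|\ell_b(x)|\le1+L\rho(a,x)$ on the sphere. Let $R=K+d$, $s=\lfloor L/(2R)\rfloor$ and
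\[
W(x)=\Bigl(\frac{\sin s\vartheta}{s\sin\vartheta}\Bigr)^{2R},\qquad\text{where }\cos\vartheta=\langle a,x\rangle .
\]
This is an even nonnegative polynomial of degree at most $L$. It satisfies $W(a)=1$ and $W(x)\lesssim(1+L\rho(a,x))^{-2R}$. The product $f$ of $W$ and at most $2K$ of the $\ell_b$ thus lies in $\cV_L$ and is $O((1+L\rho(a,x))^{-2d})$. In particular $\|f\|_2\lesssim L^{-(d-1)/2}$.

For \eqref{e:pa}, apply \eqref{e:dual} to $W\prod_{b\in\cC'}\ell_b^2$, which is nonnegative and vanishes on $\cC'$. For \eqref{e:pb}, apply it to $W\prod_{b\in\cC'}\ell_b\prod_{b\in\cC\setminus\{a\}}\ell_b$, which vanishes at every point of $\cC\cup\cC'$ except $a$.

For \eqref{e:pc}, put $r=\rho(a,\cC')$. Choose a unit vector $v\perp a$ with $|\langle v,b\rangle|\ge c\rho(a,b)$ for all $b\in\cC'$. A random $v$ does this with positive probability if $c$ is small. Let $z(x)=\langle v,x\rangle/\langle a,x\rangle$. Take a smooth $\chi\ge0$ supported in $(-cr,cr)$, with $\chi(0)=1$ and $|\chi^{(i)}|\lesssim r^{-i}$ for $i\le 2K$.

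Let $P$ be the Lagrange interpolant of $\chi$ at the values taken by $z$ on the $m$ points near $a$. These values lie in $[-1,1]$, so by Newton's formula the coefficients of $P$ are $O(r^{-(m-1)})$. Put
\[
f(x)=\langle a,x\rangle^{2m}P(z(x))\prod_{b\in\cC\cup\cC':\ \rho(a,b)>1/(4K)}\rho(b,x)^2 .
\]
Then $f\in\cV_{L_0}$ and $\|f\|_2\lesssim r^{-(m-1)}$. Also $f\ge0$ on $\cC$, $f=0$ on $\cC'$, and $f(a)\ge c$. Now \eqref{e:dual} gives \eqref{e:pc}.
\end{proof}

For $1\le q\le p$, let $\cP_{p,q}$ consist of the models in $\cP$ with $p$ factors in which some $p-q+1$ of the axes have mutual distances at least $1/K$. Up to $q$ axes may then be arbitrarily close or equal. The choice $q=p$ imposes no separation at all.

\begin{theorem}\label{t:global}
For every model in $\cP_{p,q}$, the following hold on $\mathcal B_n$.
\begin{enumerate}
\item[(a)] $\rho_H(\hat\cC,\cC)\lesssim n^{-1/\min(\alpha,4q-2)}$.
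\item[(b)] If $q\ge2$ and the $p$ axes have mutual distances at least $Cn^{-1/\min(\alpha,4q-4)}$, with $C$ large enough, then $|\hat\cC|=p$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed $i$, take $L\in\cL$ with $2^{-i-1}<Ln^{-1/\alpha}\le2^{-i}$. Then $\lambda_L\sigma_L\le\lambda(2+i)2^{-i\alpha/2}$. If $i$ is a large enough constant, \eqref{e:close} makes the product in \eqref{e:pa} smaller than $1$. Every point of $\cC$ is then within $1/L$ of $\hat\cC$. Exchanging the roles of the two sets gives
\begin{equation}\label{e:first}
\rho_H(\hat\cC,\cC)\lesssim n^{-1/\alpha}.
\end{equation}

In particular, each of $\cC$ and $\hat\cC$ contains $p-q+1$ points with mutual distances greater than $1/(2K)$. A ball of radius $1/(4K)$ thus misses at least $p-q$ points of each set. It contains at most $2q$ points of $\cC\cup\hat\cC$, and at most $2q-1$ if $|\hat\cC|<p$.

Apply \eqref{e:pc} in both directions, with $\lambda_{L_0}\sigma_{L_0}\lesssim n^{-1/2}$. We obtain $\rho_H(\hat\cC,\cC)^{2q-1}\lesssim n^{-1/2}$, which together with \eqref{e:first} proves (a). If $|\hat\cC|<p$, the exponent improves to $2q-2$, so that $\rho_H(\hat\cC,\cC)\lesssim n^{-1/\min(\alpha,4q-4)}$. In that case two true axes share a nearest point in $\hat\cC$, contradicting the separation in (b).
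\end{proof}

We turn to the individual rates \eqref{e:eps}, with distances measured by $\rho$. Put
\[
k=\lceil(\alpha-2)/4\rceil .
\]
For $\alpha>2$ we have $e_i=2$ for $i<k$, $e_k=\alpha/2+1-2k\in(0,2]$, and $e_i=0$ for $i>k$. Let $\omega_j=1$ if $\alpha\le6$, and $\omega_j=\log(2/\Delta_{j,k})$ if $\alpha>6$.

\begin{theorem}\label{t:local}
There is a constant $c_0>0$ with the following property. Consider a model in $\cP$ with $p$ distinct axes such that
\begin{equation}\label{e:resolved}
\omega_j\eps_j\le c_0\Delta_{j,1},\qquad j=1,\dots,p.
\end{equation}
On $\mathcal B_n$ the set $\hat\cC$ has exactly $p$ elements, and they can be labeled so that
\[
\rho(\hat\bc_j,\bc_j)\lesssim\eps_j,\qquad j=1,\dots,p.
\]
\end{theorem}

For $\alpha\le6$, condition \eqref{e:resolved} says only that the axes are at least $Cn^{-1/\alpha}$ apart.

\begin{proof}
For $\alpha\le2$ the claim follows from \eqref{e:first} and $|\hat\cC|\le p$. Let $\alpha>2$ and $L_j=L(\Delta_{j,k})$. Since $\sum_i e_i=\alpha/2-1$, we have $\eps_j\ge n^{-1/2}\Delta_{j,k}^{1-\alpha/2}$. Hence \eqref{e:resolved}, with $c_0$ small, gives $2L_j\le n^{1/\alpha}$. Direct substitution shows that
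\begin{equation}\label{e:balance}
\sigma_L\asymp L\eps_j\prod_{i}[L\Delta_{j,i}]^2\qquad\text{whenever }L\asymp1/\Delta_{j,k}.
\end{equation}

Let $\cC'$ be any compatible set with at most $p$ elements. We claim that it has exactly $p$ elements, which can be labeled so that
\begin{equation}\label{e:match}
\rho(\bc_j',\bc_j)\le\Delta_{j,1}/4,\qquad j=1,\dots,p.
\end{equation}
Fix $j$ and let $L=L_j$. The quantity $\lambda_L\eps_j/\Delta_{j,1}$ tends to zero uniformly as $c_0\to0$. For $\alpha>6$ this holds because $\lambda_L\lesssim\omega_j$. For $\alpha\le6$ it holds because $\eps_j/\Delta_{j,1}=(n\Delta_{j,1}^\alpha)^{-1/2}$ and $\lambda_L\lesssim\log(2+n\Delta_{j,1}^\alpha)$. Also $L\Delta_{j,1}\lesssim1$. Combining \eqref{e:close}, \eqref{e:pb} and \eqref{e:balance}, we get
\begin{equation}\label{e:prod}
\prod_{b\in\cC'}[L\rho(\bc_j,b)]\le c_1[L\Delta_{j,1}]\prod_i[L\Delta_{j,i}],
\end{equation}
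where $c_1$ is as small as we wish. If $\bc_j\in\cC'$, this holds trivially.

Let $N(t)$ and $N'(t)$ count the points of $\cC$ and of $\cC'$ within distance $t$ of $\bc_j$. Since $-\log[Lx]=\int_0^{1/L}\mathbf 1\{x\le t\}\,dt/t$, inequality \eqref{e:prod} reads
\[
\int_0^{1/L}\Bigl(N'(t)-N(t)\mathbf 1\{t\ge\Delta_{j,1}\}\Bigr)\frac{dt}t\ge\log\frac1{c_1}.
\]
The distances from $\bc_j$ to the points of $\cC\cup\cC'$ cut $(0,1/L)$ into at most $2K$ intervals. On each of them the integrand is a constant integer, at most $K$. For small $c_1$ there is therefore a $t_j<1/(4L)$ at which the integrand is at least $1$, and such that no point of $\cC\cup\cC'$ has distance in $(t_j,4t_j]$ from $\bc_j$.

Let $G_j$ be the set of points of $\cC\cup\cC'$ within distance $t_j$ of $\bc_j$. It contains at least as many points of $\cC'$ as of $\cC$, and strictly more unless $G_j\cap\cC=\{\bc_j\}$. If $G_i$ meets $G_j$ and $t_i\le t_j$, then $G_i$ lies within $3t_j$ of $\bc_j$, so $G_i\subset G_j$. The maximal sets among the $G_j$ are thus disjoint and cover $\cC$. Because $|\cC'|\le p$, each contains exactly one point of $\cC$ and exactly one point of $\cC'$. It follows that every $G_j$ is maximal and that $4t_j\le\Delta_{j,1}$. This proves \eqref{e:match}.

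Apply the claim to $\tilde\cC$. Its pairwise distances are within a factor $2$ of the true ones. By the definition of $\mathcal B_n$, the set $\cC$ then meets the requirements of step (4), so that step succeeds. Moreover, for each $j$ some marked $L$ is within a factor $2$ of $L_j$, and at this bandwidth $\|\Lambda_L-\Lambda_L'\|_L\le2\lambda\sigma_L$.

Now apply the claim to $\hat\cC$. It gives $\rho(\bc_j,\hat\bc_i)\ge\frac34\rho(\bc_j,\bc_i)$ for $i\ne j$. So \eqref{e:pb} and \eqref{e:balance} yield $[L\rho(\bc_j,\hat\bc_j)]\lesssim L\eps_j$. Since $L\rho(\bc_j,\hat\bc_j)\lesssim1$ by \eqref{e:match}, the theorem follows.
\end{proof}

\begin{remark}
The algorithm does not use $p$, $q$ or the distances between the axes. It is also enough to know a compact subinterval of $(0,\infty)$ containing $\alpha$. With probability at least $1-\eta$ we have $\max_l\|\bX_l\|\asymp n^{1/\alpha}$. Then $\hat\alpha=\log n/\log\max_l\|\bX_l\|$ satisfies $L^{\hat\alpha}\asymp L^\alpha$ for $1\le L\lesssim n^{1/\alpha}$, and the proof of Theorem~\ref{t:reduce} covers this range. Both theorems therefore hold with $\hat\alpha$ in the algorithm, with probability at least $1-2\eta$, once $\lambda$ is increased and the bound $1/(4K)$ is decreased by constant factors.
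\end{remark}

For the lower bounds we use one explicit family. Let $Z(\cdot)$ be the sum of a standard Brownian motion and an independent compound Poisson process with L\'evy measure $\frac\alpha2|y|^{-\alpha-1}\mathbf 1\{|y|>1\}\,dy$. Let $Z_j(\cdot)$ be independent copies of it. For $\Lambda=\sum_jw_j\delta_{\bc_j}$, with at most $p$ terms and $1/2\le w_j\le4^p$, let $P_\Lambda$ be the law of
\[
\sum_jZ_j(w_j)\bc_j+\bN .
\]
Its angular measure is $\Lambda$, normalized. From now on $K$ is large enough, depending on $d,p,\alpha$, for these factors to satisfy \eqref{e:tail}. Call $P_\Lambda$ \emph{nondegenerate} if the smallest eigenvalue of $\operatorname{Cov}(\bN)+\sum_jw_j\bc_j\bc_j^\top$ is at least $1/(2K)$. This always holds if $\bN$ is standard normal.

For $r\ge1$, let $D_r(\mu)$ be the supremum of $|\mu(f)|$ over smooth $f:\bbR^d\to\bbR$ whose partial derivatives of order $i$ are bounded by $r^i$, $0\le i\le J$.

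\begin{lemma}\label{l:info}
Let $P_\Lambda$ be nondegenerate. Let $P_{\Lambda'}$ have the same noise, and let $\Lambda'$ have the same total mass as $\Lambda$. Then
\[
H^2(P_\Lambda,P_{\Lambda'})\lesssim\int_1^\infty D_r(\Lambda'-\Lambda)^2\,r^{-\alpha-1}\,dr .
\]
\end{lemma}

Call two models \emph{indistinguishable} if every test between them based on $n$ observations has error probabilities summing to at least $1/2$. This holds whenever $H^2\le1/(4n)$.

\begin{theorem}\label{t:lower}
Let $1\le q\le p$, and let $K$ be large enough, depending on $d,p,\alpha$.
\begin{enumerate}
\item[(a)] The class $\cP_{p,q}$ contains two indistinguishable models with
\[
\rho_H(\cC,\cC')\gtrsim n^{-1/\min(\alpha,4q-2)}.
\]
\item[(b)] If $q\ge2$, some model in $\cP_{p,q}$ whose $p$ axes have mutual distances at least $cn^{-1/\min(\alpha,4q-4)}$ is indistinguishable from a model in $\cP$ with $p-1$ factors.
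\item[(c)] Let $\bc_1,\dots,\bc_p$ be any distinct axes with $\eps_i\le\Delta_{i,1}$ for all $i$, and fix $j$. Suppose that $\bc_j$ and its $\min(k,p-1)$ nearest neighbors lie on a great circle, which is automatic if $\alpha\le6$ or $d=2$. Then $\cP$ contains two indistinguishable models, with axes $(\bc_i)$ and $(\bc_i')$, such that $\rho(\bc_i,\bc_i')\le\eps_i/4$ for all $i$ and $\rho(\bc_j,\bc'_j)\gtrsim\eps_j$.
\end{enumerate}
In these lower bounds $n$ is to be replaced by $n\log n$ if $\alpha=4q-2$ in (a), if $\alpha=4q-4$ in (b), or if $\alpha=4k+2$ in (c). The models can be taken free of noise if $p-q+1\ge d$ in (a) and (b), or if the smallest eigenvalue of $\sum_i\bc_i\bc_i^\top$ is at least $1/K$ in (c).
\end{theorem}

\begin{proof}
Take $\bN$ standard normal, or $\bN=0$ in the cases of the last sentence. Parametrize a great circle by arc length, $s\mapsto\theta(s)$. If $f$ is as in the definition of $D_r$, the $i$th derivatives of $s\mapsto f(\pm\theta(s))$ are $O(r^i)$ for $i\le J$.

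For (a) and (b), let $\Delta$ be small and put
\[
\mu=\sum_{i=0}^m(-1)^i\binom mi\delta_{\theta(i\Delta)} .
\]
This is an $m$th difference, so $D_r(\mu)\lesssim[r\Delta]^m$. Form $\Lambda$ and $\Lambda'$ by adding the same $p-q$ unit masses to the negative and the positive part of $\mu$. Place these masses at fixed axes, distinct from each other and from $\theta(0)$. If $p-q+1\ge d$, let them span $\bbR^d$ together with $\theta(0)$, so that no noise is needed for nondegeneracy. Lemma~\ref{l:info} gives
\[
H^2\lesssim\Delta^{\min(\alpha,2m)},
\]
with an extra factor $\log(1/\Delta)$ if $\alpha=2m$. For $m=2q-1$ both parts of $\mu$ have $q$ atoms, and their Hausdorff distance is $\sin\Delta$. For $m=2q-2$ they have $q-1$ and $q$ atoms. Choosing $\Delta$ to make the bound a small multiple of $1/n$ proves (a) and (b).

For (c) with $\alpha\le2$, take unit masses and move $\bc_j$ alone, by an angle $\Delta$. This is the case $m=1$ of the same calculation.

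Now let $\alpha>2$ and $k'=\min(k,p-1)$. Let $I$ index $\bc_j$ and its $k'$ nearest neighbors, and write $\bc_i=\theta(s_i)$ for $i\in I$. Cutting the circle of axes at its largest gap, we may assume that $|s_i-s_l|\asymp\rho(\bc_i,\bc_l)$. For a small constant $c_2$ put
\[
t=c_2\,n^{-1/2}\Delta_{j,k}^{2-e_k},\qquad s_i'=s_i+\frac{t}{\prod_{l\in I\setminus\{i\}}(s_i-s_l)^2},\qquad i\in I.
\]
By \eqref{e:eps}, $s_j'-s_j\asymp c_2\eps_j$. For any $i\in I$, the $l$th smallest distance from $\bc_i$ to the other axes indexed by $I$ is at least $\Delta_{i,l}$. If $k'=k$, the largest of these distances is of order $\Delta_{j,k}$. If $k'<k$, then $\Delta_{j,k}=1$. In both cases
\[
s_i'-s_i\lesssim c_2\eps_i\le c_2\Delta_{i,1}.
\]

Let $\mu(f)$, for even $f$, be $t$ times the divided difference of $f\circ\theta$ at the $2k'+2$ nodes $s_i,s_i'$. The masses of $\mu$ at $\theta(s_i)$ and $\theta(s_i')$ are
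\[
-\prod_{l\in I\setminus\{i\}}\frac{s_i-s_l}{s_i-s_l'}\qquad\text{and}\qquad\prod_{l\in I\setminus\{i\}}\frac{(s_i-s_l)^2}{(s_i'-s_l)(s_i'-s_l')}.
\]
For small $c_2$ they lie in $[-2,-1/2]$ and $[1/2,2]$, respectively. Form $\Lambda$ and $\Lambda'$ by adding unit masses at the remaining axes to the negative and the positive part of $\mu$. Thus $\bc'_i=\theta(s_i')$ for $i\in I$, and $\bc_i'=\bc_i$ otherwise.

The mean value theorem for divided differences gives $D_r(\mu)\lesssim tr^{2k'+1}$. If $k'<k$, then $4k'+2<\alpha$, and Lemma~\ref{l:info} gives $H^2\lesssim t^2=c_2^2/n$.

If $k'=k$, order the nodes and apply the recursion for divided differences twice. Each denominator is the span of the node set with at most one node removed. It is of order $\Delta_{j,k}$, because the nodes come in close pairs. Hence also $D_r(\mu)\lesssim tr^{2k-1}\Delta_{j,k}^{-2}$, and
\[
H^2\lesssim t^2\int_1^{1/\Delta_{j,k}}r^{4k+1-\alpha}\,dr+\frac{t^2}{\Delta_{j,k}^{4}}\int_{1/\Delta_{j,k}}^\infty r^{4k-3-\alpha}\,dr .
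\]
For $4k-2<\alpha<4k+2$ this is $O(t^2\Delta_{j,k}^{\alpha-4k-2})=O(c_2^2/n)$. For $\alpha=4k+2$ the first integral is $\log(1/\Delta_{j,k})\lesssim\log n$, and we divide $t$ by $\sqrt{\log n}$. A small choice of $c_2$ completes the proof.
\end{proof}

\begin{remark}\label{r:iid}
These constructions let the factors have different laws. The rate $n^{-1/\alpha}$ is also optimal for the noiseless model $\bX=A\bZ$ with nonnegative $A$ and iid symmetric factors of known law, provided that $\alpha<2(p-d+1)$. To see this, put $q=p-d+1$ and consider the two sets of $q$ points at which the $q$th Chebyshev polynomial equals $1/2$ and $-1/2$. By Newton's identities their first $q-1$ power sums agree. Scale them by $\Delta$ and use them, with unit masses, in the proof of (a), choosing all axes in the positive orthant. Then $D_r\lesssim[r\Delta]^q$, and so $H^2\lesssim\Delta^\alpha$.
\end{remark}

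Our last result holds for every geometry and every $\alpha$, without logarithms. It identifies the statistical distance within the family $P_\Lambda$ as a Sobolev distance between angular measures. Let $\Pi_\ell\mu$ be the projection of $\mu$ onto the spherical harmonics of degree $2\ell$.

\begin{theorem}\label{t:sobolev}
Under the assumptions of Lemma~\ref{l:info},
\[
H^2(P_\Lambda,P_{\Lambda'})\asymp\sum_{\ell\ge1}\ell^{-(d-1+\alpha)}\,\|\Pi_\ell(\Lambda'-\Lambda)\|_2^2 .
\]
\end{theorem}

\begin{proof}
Write $\mu=\Lambda'-\Lambda$, assume $\mu\neq0$, and denote the sum by $U^2$. Let $f$ be as in the definition of $D_r$. Multiply it by a smooth cutoff that equals $1$ on the support of $\mu$, vanishes beyond distance $1/r$ from it, and has $i$th derivatives $O(r^i)$. The product $F$ lives on at most $4p$ caps of radius $1/r$. With $\Delta_{\mathbb S}$ the spherical Laplacian, it satisfies $\|(1-r^{-2}\Delta_{\mathbb S})^{J/2}F\|_2^2\lesssim r^{-(d-1)}$. Since $\mu(f)=\mu(F)$, the Cauchy--Schwarz inequality gives
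\[
D_r(\mu)^2\lesssim r^{-(d-1)}\sum_{\ell\ge1}(1+\ell/r)^{-2J}\|\Pi_\ell\mu\|_2^2 .
\]
Integrating in Lemma~\ref{l:info} yields $H^2\lesssim U^2$.

For the converse, note that $\|\Pi_\ell\mu\|_2^2\lesssim\ell^{d-2}$. So $U$ is bounded, and the terms with $\ell>L$ contribute $O(L^{-\alpha})$ to $U^2$. Take $n=\lceil C_1/U^2\rceil$, with $C_1$ large. For $L\in\cL$ put $f_L=L^{-(d-1+\alpha)}\sum_\ell\Pi_\ell\mu$, where the sum is over $L/2<\ell\le L$, or over $1\le\ell\le L_0$ if $L=L_0$. Let $g=\sum_{L\in\cL}g_{L,f_L}$.

The log characteristic function of $Z(w)$ is linear in $w$. In Theorem~\ref{t:reduce} we therefore have $\Lambda_L=\kappa_L\Lambda$, with $\kappa_L\ge1/(4K)$ not depending on $\Lambda$. So the values of $T(g)$ in the two models differ by
\[
\sum_L\kappa_L\,\mu(f_L)\ge cU^2-C/n\ge cU^2/2.
\]
Lemma~\ref{l:window}(a) gives $\sum_Lh_L(\|x\|/u_L)\lesssim1$, whence
\[
g(x)^2\lesssim\sum_Lu_L^{2\alpha}\|f_L\|_\infty^2\,h_L(\|x\|/u_L).
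\]
Moreover $\|f_L\|_\infty^2\lesssim L^{d-1}\|f_L\|_2^2$ and $\|g\|_{L^1}\lesssim n^{1+d/\alpha}U$. Lemma~\ref{l:var} and \eqref{e:mom} now show that $\bbE(T_n(g)-T(g))^2\lesssim U^2/n\le U^4/C_1$ in both models. For large $C_1$, a test based on $T_n(g)$ has error probabilities summing to less than $1/2$. Hence $H^2>1/(4n)\gtrsim U^2$.
\end{proof}

\section{Illustrations}\label{s:ill}

\subsection{Fr\'echet factors with and without noise}
In the simulation model of \citet[Section 6.1]{ADS} the factors are standard Fr\'echet, so $\alpha=1$. The noise is a standard normal vector multiplied by a Fr\'echet variable. It is as heavy-tailed as the signal and adds a uniform component to the angular measure. By Theorem~\ref{t:local}, the algorithm finds the number of factors and locates their axes with error of order $1/n$, at every fixed noise level.

\subsection{Two nearby clusters}
Suppose that two axes are a distance $\Delta$ apart and all other distances are of order one. The table gives the separation needed to detect that there are two clusters, and the error in locating them once that error is small compared with $\Delta$. All entries are optimal, the last one when $d=2$.

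\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
tail index & separation & location error & threshold for location\\ \hline
$\alpha<2$ & $n^{-1/\alpha}$ & $n^{-1/\alpha}$ & $n^{1/\alpha}$\\
$2<\alpha<4$ & $n^{-1/\alpha}$ & $n^{-1/2}\Delta^{1-\alpha/2}$ & $1/\Delta$\\
$4<\alpha<6$ & $n^{-1/4}$ & $n^{-1/2}\Delta^{1-\alpha/2}$ & $1/\Delta$\\
$\alpha>6$ & $n^{-1/4}$ & $n^{-1/2}\Delta^{-2}$ & $1$
\end{tabular}
\end{center}

The last column is the order of the threshold $u_L$ used in the proof. For $\alpha>2$ it is the reciprocal of the distance to the $k$th nearest axis. It is set by the geometry rather than by $n$, and it varies from one cluster to another.

\section{Discussion}

Heavy tails limit the cost of crowding. In a finite mixture, every further nearby component worsens the exponent of the minimax rate. For the directions of extremes the deterioration stops at $n^{-1/\alpha}$, because a large enough shock displays one factor by itself.

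Several questions remain open. For $\alpha>6$ and $d\ge3$, the bound \eqref{e:eps} need not be optimal when the neighbors of an axis are far from a common great circle, and Theorem~\ref{t:sobolev} suggests what should replace it. With identically distributed factors, faster rates may be possible outside the range of Remark~\ref{r:iid}. We have not treated the masses of the atoms, whose estimation requires more than \eqref{e:tail}. Finally, the algorithm involves a nonconvex search and assumes independent observations on their original scale. Efficient implementations, and versions for time series and rank-transformed data, would be valuable.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{l:window}}
The function $B_L$ is the Bernstein polynomial of $\zeta$. It maps $[0,1]$ into itself and converges uniformly to $\zeta$. Since $b$ maps $[1,2]$ into $[1/6,5/6]$, we have $h_L\ge1/2$ on $[1,2]$ for large $L$.

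For $i\le2$ let $V$ be binomial with parameters $8L-i$ and $z$. Then $B_L^{(i)}(z)$ is $(8L)!/(8L-i)!$ times the expectation of the $i$th forward difference of $\zeta$, with step $1/(8L)$, at $V/(8L)$. Therefore
\[
|B_L^{(i)}(z)|\lesssim\bbP\bigl(V\ge L-2,\ 8L-i-V\ge L-2\bigr)\lesssim\min(z,1-z)^J .
\]
The last step is Markov's inequality for the $J$th factorial moment. Now $1-b(y)\le y^2$, $b(y)\le y^{-2}$, and $b',b''$ are bounded. The chain rule gives (a), and with it the integrability of $g_{L,f}$.

The polynomial $B_L$ is divisible by $(1-z)^L$, and $|b(w)|\le e^{2|\operatorname{Im}w|}$ for complex $w$. Hence $h_L(w/u_L)/w^{2L}$ is an even entire function, bounded by a multiple of $e^{\tau|\operatorname{Im}w|}$. Write it as $E(w^2)$, with $E$ entire. Extend $f$ to a homogeneous polynomial of degree $2L$. Then $g_{L,f}$ is the restriction to $\bbR^d$ of the entire function $u_L^\alpha E(\sum_i z_i^2)f(z)$, which vanishes to order at least $2L$ at $0$.

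If $w^2=\sum_i z_i^2$, then
\[
(\operatorname{Im}w)^2=\tfrac12\bigl(|w|^2-\operatorname{Re}w^2\bigr)\le\|\operatorname{Im}z\|^2.
\]
So this entire function is bounded by a multiple of $(1+\|z\|)^{2L}e^{\tau\|\operatorname{Im}z\|}$. By the Paley--Wiener--Schwartz theorem \citep[Theorem 7.3.1]{Ho}, an entire function with such a bound has its Fourier transform supported in $\{\|t\|\le\tau\}$. \qed

\subsection*{Proof of Lemma \ref{l:wiener}}
Let $W$ be the variable in question and $P$ its law. Then $\bbP(\|W\|>x)\lesssim x^{-\alpha}$. Take a real Schwartz function $\chi$ whose Fourier transform equals $1$ on the unit ball, and let $\chi_\tau$ have Fourier transform $\hat\chi(t/\tau)$. The measure $\beta=\chi_\tau*(P-\delta_0)$ has Fourier transform $\phi-1$ on $\{\|t\|\le\tau\}$. Its total variation is at most
\[
\bbE\|\chi_\tau(\cdot-W)-\chi_\tau\|_{L^1}\le C\,\bbE\min(1,\tau\|W\|),
\]
which is at most $1/4$ for a small constant $\tau$. For this $\tau$, the measure $\beta$ is $\alpha$-tailed. A sum of $i$ vectors has norm above $x$ only if one of them has norm above $x/i$. Hence
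\[
|\beta^{*i}|(\|y\|>x)\lesssim i\,4^{1-i}(x/i)^{-\alpha},
\]
and $\sum_ia_i\beta^{*i}$ is $\alpha$-tailed. \qed

\subsection*{Proof of Lemma \ref{l:var}}
On $\{\|t\|\le\tau\}$ put $\gamma=\varphi_n/\varphi-1$. If $|\gamma|\le1/4$, then $\Log\varphi_n-\Log\varphi=\Log(1+\gamma)$. In all cases $\gamma$ and the logarithms are bounded. Thus
\[
\Bigl|\Log\varphi_n-\Log\varphi-\sum_{m=1}^{Q-1}\frac{(-1)^{m-1}}m\gamma^m\Bigr|\lesssim|\gamma|^Q .
\]
Since $\gamma(t)$ is an average of bounded centered iid variables, $\bbE|\gamma(t)|^{2Q}\lesssim n^{-Q}$. By Minkowski's inequality, the remainder contributes $O(n^{-Q}\|g\|_{L^1}^2)$ to the mean squared error.

Let $P$ be the law of $\bX$, and let $\mu$ be the $\alpha$-tailed measure that Lemma~\ref{l:wiener} provides for $1/\varphi$. The random measures $\xi_l=(\delta_{\bX_l}-P)*\mu$ are iid and centered, and their total variations are bounded. By Fourier inversion,
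\[
(2\pi)^{-d}\int\hat g\,\gamma^m\,dt=n^{-m}\sum_{\mathbf l\in\{1,\dots,n\}^m}A_{\mathbf l},\qquad A_{\mathbf l}=\int g\,d(\xi_{l_1}*\cdots*\xi_{l_m}).
\]
We have $\bbE A_{\mathbf l}A_{\mathbf l'}=0$ if some index occurs exactly once in $(\mathbf l,\mathbf l')$. Only $O(n^m)$ pairs remain, so the second moment of the left side is $O(n^{-m}\max_{\mathbf l}\bbE A_{\mathbf l}^2)$.

By the Cauchy--Schwarz inequality, $\bbE A_{\mathbf l}^2\lesssim\int g^2\,dM_{\mathbf l}$, where $M_{\mathbf l}=\bbE(|\xi_{l_1}|*\cdots*|\xi_{l_m}|)$. This measure is $\alpha$-tailed, since
\[
M_{\mathbf l}(\|y\|>x)\lesssim\bbE|\xi_1|(\|y\|>x/m)\lesssim x^{-\alpha}.
\]
It depends on $\mathbf l$ only through $m$ and the pattern of equal indices. Take $M$ to be the sum of these finitely many measures. \qed

\subsection*{Proof of Lemma \ref{l:info}}
Write $\mu=\Lambda'-\Lambda$ and $D_r=D_r(\mu)$. Let $\pi(dr)=\alpha r^{-\alpha-1}dr$, a probability measure on $(1,\infty)$. The law $P_\Lambda$ is the convolution of a Gaussian density $\psi$ with the law of $\sum r\theta$, where $(r,\theta)$ runs over a Poisson process of intensity $\pi\otimes\Lambda$ on $(1,\infty)\times\bbS$.

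The Gaussian covariances of the two models differ by $\int\theta\theta^\top\mu(d\theta)=O(D_1)$. By nondegeneracy, replacing the Gaussian part of $P_{\Lambda'}$ by $\psi$ changes that law by $O(D_1)$ in Hellinger distance. Since $D_r$ increases with $r$, this error is acceptable, and we assume that the replacement has been made.

For $0\le a\le1$ let $\Lambda_a=\Lambda+a\mu$, let $V_a$ be the corresponding Poisson sum, and put $p_a(x)=\bbE\psi(x-V_a)$. As $\mu$ has total mass zero, differentiating the compound Poisson series gives
\begin{equation}\label{e:deriv}
\partial_ap_a(x)=\iint\bbE\psi(x-V_a-r\theta)\,\mu(d\theta)\,\pi(dr).
\end{equation}

The supports of $\Lambda$ and $\Lambda'$ contain at most $4p$ points of the sphere in all. For each $r$, join those at Euclidean distance at most $1/r$, and pick a point $\theta_G$ in each connected component $G$. Define
\begin{align*}
\Psi_{r,G}(z)&=\int_G\psi\bigl(z-r(\theta-\theta_G)\bigr)\,\mu(d\theta),\\
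\psi^*(z)&=\max_{|\kappa|\le J}\ \sup_{\|y\|\le4p+1}|\partial^\kappa\psi(z+y)| .
\end{align*}
Each $G$ has diameter at most $4p/r$. It can be isolated from the other components by a cutoff that is supported within $1/r$ of $G$ and has $i$th derivatives $O(r^i)$. Hence $|\Psi_{r,G}|\lesssim D_r\psi^*$. Also $\int(\psi^*)^2/\psi\lesssim1$, because the eigenvalues of the covariance of $\psi$ are bounded above and below.

From \eqref{e:deriv} we now get
\[
|\partial_ap_a(x)|\lesssim\iint \frac{D_r}{\Lambda_a(\{\theta\})}\,\bbE\psi^*(x-V_a-r\theta)\,\Lambda_a(d\theta)\,\pi(dr).
\]
The Mecke formula \citep[Theorem 4.1]{LP} states that $\bbE\sum_{y\in\Phi}F(y,\Phi)=\int\bbE F(y,\Phi+\delta_y)\,\nu(dy)$ for a Poisson process $\Phi$ of intensity $\nu$ and $F\ge0$. It identifies the last integral as $\bbE\bigl(W_a\psi^*(x-V_a)\bigr)$, where $W_a=\sum D_r/\Lambda_a(\{\theta\})$ and the sum is over the Poisson points.

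Every atom of $\Lambda_a$ has mass at least $a(1-a)/4$. The formulas for the mean and variance of a Poisson sum therefore give
\[
\bbE W_a^2\lesssim\frac1{a(1-a)}\int D_r^2\,\pi(dr).
\]
By the Cauchy--Schwarz inequality,
\[
\frac{(\partial_ap_a(x))^2}{p_a(x)}\lesssim\bbE\Bigl(W_a^2\,\frac{\psi^*(x-V_a)^2}{\psi(x-V_a)}\Bigr),
\]
so that $\int(\partial_ap_a)^2/p_a\lesssim\bbE W_a^2$. Minkowski's inequality finishes the proof:
\[
H(p_0,p_1)\le\frac12\int_0^1\Bigl(\int\frac{(\partial_ap_a)^2}{p_a}\Bigr)^{1/2}da\lesssim\Bigl(\int D_r^2\,\pi(dr)\Bigr)^{1/2}.
\]
\qed

\end{document}
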